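# The Inverse Fisher Matrix of a Random ReLU Layer Is Mini-Block Diagonal for Most Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-wise natural gradient methods, including the mini-block Fisher (MBF) method, keep one diagonal block of the Fisher matrix for each neuron. MBF was motivated by the empirical observation that the *inverse* Fisher matrix is concentrated on these blocks. We prove a version of this observation for a ReLU layer with independent random neurons, such as the last hidden layer of a network of any depth at Gaussian initialization with squared loss. The inputs may have any distribution and covariance, provided that they are separated in angle and that the effective sample size exceeds the number of weights in the layer by a small power of the width.

After the diagonal blocks are normalized, the expected relative weight of the inverse outside the mini-blocks is $O(\log\log N/\log N)$, on a logarithmic average over the widths up to $N$. The damping may be smaller than every power of $1/N$. For a single output, the same quantity for the Fisher matrix itself grows linearly with the width. At every width up to $N$, the Fisher matrix and its mini-block part agree within polylogarithmic factors outside a small fraction of directions. For isotropic Gaussian inputs, unit output weights and polynomial widths, exceptional widths do exist, but the mini-blocks always hold asymptotically more than 69% of the squared Frobenius norm of the inverse.

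## 1 Introduction

The natural gradient method preconditions the gradient by the inverse of the Fisher matrix, which is far too large to form for a neural network. KFAC (Martens and Grosse, 2015) therefore keeps one Kronecker-factored block per layer. Unit-wise methods (Le Roux et al., 2008; Ollivier, 2015) keep one block per neuron. The MBF method of Bahamou, Goldfarb and Ren (2023) uses such blocks for fully connected layers, and one block per kernel for convolutional layers. Its authors support this choice with heat maps, in which most of the weight of the inverse empirical Fisher matrix lies in the mini-blocks.

Earlier explanations argue that the curvature matrix itself is nearly block diagonal. Collobert (2004) made such an argument for the cross-entropy loss. Amari et al. (2019) showed, in a mean-field analysis, that individual off-block entries are small. Dong et al. (2025) proved that the Hessian of a one-hidden-layer network approaches block-diagonal form as the number of classes grows; see also Zhang (2026). Bounds on individual entries or blocks do not control the inverse, because there are many of them. The Fisher spectra computed by Pennington and Worah (2018) and Takeishi et al. (2021) concern Gaussian inputs, and do not address the block structure of the inverse for general data.

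Convergence analyses have mostly required large blocks. Karakida and Osawa (2020) show that the unit-wise method matches the natural gradient when the fan-in is at least the sample size $n$. The theorem of Bahamou et al. assumes that every mini-block has a positive definite $n\times n$ Gram matrix, which again forces blocks of size at least $n$.

**Our Contributions:** We study a random ReLU layer whose blocks are much smaller than the sample size.

- For arbitrary separated inputs with small leverage scores, the inverse Fisher matrix is nearly mini-block diagonal for most widths on a logarithmic scale (Theorem 1(a)). This holds even when the Fisher matrix is far from mini-block diagonal (Proposition 2).
- Under the same assumptions, at every width, the matrix used by MBF is within polylogarithmic factors of the Fisher matrix in most directions (Theorem 1(b)). No constant depends on the input covariance.
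- The mechanism is a sum rule over widths, valid for every positive definite matrix with exchangeable blocks (Theorem 3).
- For Gaussian inputs, we obtain results without damping or normalization, and show that exceptional widths cannot be excluded (Theorems 4 and 5).

Section 4 gives a consequence for stochastic MBF on the linearized layer.

Several earlier ideas enter the proofs. Martens and Grosse (2015) interpret the rows of the inverse Fisher matrix as regression coefficients. Our first sum rule is a Gaussian form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Yehudai and Shamir (2019) and Kamath et al. (2020) show that a fixed low-dimensional space cannot approximate a typical ReLU neuron. We need a quantitative statement of this kind for a whole Jacobian block and general data. The Gaussian analysis uses the degree decomposition of Ghorbani et al. (2021), and isolates neurons through high Hermite degrees, as do Zhou et al. (2021).

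## 2 Notation and Definitions

**Notation.** $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm, and $\|\cdot\|_*$ is the nuclear norm. A layer has $K$ neurons with $s$ incoming weights each, so it has $p=Ks$ weights. For a $p\times p$ matrix $H$, the $s\times s$ blocks are $H_{bb'}$, and $\Pi(H)=\operatorname{Diag}_b(H_{bb})$.

**The Jacobian.** Let $x$ be a training example, including its label, drawn from an empirical or population distribution $\mu$. The layer receives an input $a(x)\in\mathbb R^s\setminus\{0\}$ and a back-propagated error vector $r(x)$. Neuron $b$ has incoming weights $w_b$ and outgoing weights $v_b$. Its Jacobian block is
$$
J_b(x)=\big(v_b^\top r(x)\big)\,\mathbf 1\{w_b^\top a(x)>0\}\,a(x). \tag{1}
$$
Throughout, $a$ and $r$ are fixed functions that do not depend on the weights of this layer. This is exact for the last hidden layer of a network, whatever the earlier layers are, in two cases:

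- the Fisher matrix of the squared loss, where $r$ is independent standard Gaussian noise (for a single output one may take $r\equiv1$);
- the Fisher or empirical Fisher matrix of any loss at initialization, if the initial output is subtracted from the model.

A bias is a constant coordinate of $a$. A common output factor such as $K^{-1/2}$ is absorbed into the damping.

**The Fisher matrix** $F=F_K$ of the layer has blocks $F_{bb'}=\mathbb E_x[J_bJ_{b'}^\top]$. MBF replaces $F+\lambda I$ by $F_{MB}+\lambda I$, where $F_{MB}=\Pi(F)$ and $\lambda$ is the damping.

**The off-block weight** of a positive definite matrix is
$$
\operatorname{off}(H)=\frac1p\sum_{b\ne b'}\big\|H_{bb}^{-1/2}H_{bb'}H_{b'b'}^{-1/2}\big\|_F^2 .
$$
This is the ratio of the squared Frobenius norms outside and inside the mini-blocks, after the mini-blocks are scaled to the identity. It is unchanged by linear reparametrizations of individual neurons. If $\operatorname{off}(H)\le\varepsilon^3$, then all but $\varepsilon p$ eigenvalues of $\Pi(H)^{-1}H$ lie in $[1-\varepsilon,1+\varepsilon]$.

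**The whitened input.** Put $\hat a=a/\|a\|$ and
$$
\Sigma_v=\mathbb E_x\big[(v^\top r)^2aa^\top\big],\qquad U_v(x)=\big(v^\top r(x)\big)\Sigma_v^{-1/2}a(x),\qquad \bar\sigma=\mathbb E_v\|\Sigma_v\|.
$$
We assume that $\Sigma_v$ is almost surely invertible and that $\bar\sigma<\infty$.

## 3 Mini-Block Structure of the Inverse Fisher Matrix

Fix a largest width $N\ge16$ and a constant $0<\delta\le1/4$. The first assumption says that few pairs of inputs are nearly parallel. The second says that the neurons are sufficiently random.

**Assumption 3.1.** For independent $x,x'\sim\mu$,
$$
\zeta:=\frac1s\,\mathbb E_{v,x,x'}\Big[\big(U_v(x)^\top U_v(x')\big)^2\,\mathbf 1\{\hat a(x)^\top\hat a(x')>1-\delta\}\Big]\le N^{-1-\delta}.
$$

**Assumption 3.2.** The pairs $(w_b,v_b)$ are i.i.d., and $w_b$ is independent of $v_b$. For all $y\in\mathbb R^s$ and all $x$,
$$
\big|\mathbb E e^{iw_b^\top y}\big|\le e^{-\delta\|y\|^2},\qquad \mathbb E e^{\delta(w_b^\top\hat a(x))^2}\le2 .
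$$

Consider $n$ examples whose inputs have pairwise cosines at most $1-\delta$. Only the pairs $x=x'$ contribute to $\zeta$. Hence $\zeta=s^{-1}\mathbb E\sum_ih_i^2$, where the leverage scores $h_i=\|U_v(x_i)\|^2/n$ sum to $s$. The number $s/\zeta$ is thus an effective sample size. If every $h_i\le\Gamma s/n$, Assumption 3.1 holds when $n\ge\Gamma sN^{1+\delta}$.

This is the regime in which the question has content. When $p\gg n$, a single-output Fisher matrix has rank at most $n$, and $\lambda(F+\lambda I)^{-1}$ is close to the identity in relative Frobenius norm for that reason alone.

Assumption 3.2 holds for $w_b\sim\mathcal N(0,I)$, and the variance is irrelevant in (1). For small $\delta$, it also holds when standard Gaussian noise is added to weights drawn from any law with uniformly bounded $w^\top\hat a(x)$. That law may have been fitted to the data.

**Theorem 1.** *Suppose Assumptions 3.1 and 3.2 hold. There are $c,C>0$, depending only on $\delta$, with the following properties.*

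*(a) If $\lambda>0$ and $\log(1+\bar\sigma/\lambda)\le N^{c/\log\log N}$, then*
$$
\sum_{K=2}^N\frac{\mathbb E\,\operatorname{off}\big((F_K+\lambda I)^{-1}\big)}{K-1}\le C\log\log N .
$$

*(b) Let $K\le N$ and $CN^{-c/\log\log N}\le\varepsilon\le1/2$. There is a random subspace of $\mathbb R^p$, of expected codimension at most $\varepsilon p$, on which*
$$
(\log N)^{-C\log(1/\varepsilon)}\,\theta^\top F_{MB}\theta\le\theta^\top F\theta\le\frac2\varepsilon\,\theta^\top F_{MB}\theta .
$$

The weights $1/(K-1)$ sum to at least $\log N$. If the width is drawn with probability proportional to these weights, the expected off-block weight of the inverse is therefore at most $C\log\log N/\log N$. The Fisher matrix itself behaves in the opposite way.

**Proposition 2.** *Let $r$ be scalar, and let all $v_b$ and $w_b$ be independent standard Gaussians. If $0<\lambda\le\lambda_{\min}(\mathbb E_x[r^2aa^\top])$, then for any data,*
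$$
\mathbb E\,\operatorname{off}(F_K+\lambda I)\ge10^{-3}(K-1).
$$

**A sum rule over widths:** A diagonal block of the inverse measures how well the Jacobian of one neuron is predicted by all the others. An off-diagonal block measures how much one further neuron improves this prediction. The improvements add up as the layer is widened, which gives the following inequalities.

**Theorem 3.** *Let $H$ be a random positive definite matrix with $N\times N$ blocks of size $s$, whose law is invariant under simultaneous permutations of block rows and columns. Let $G^K$ be the inverse of its leading $K\times K$ block submatrix. Then*
$$
\sum_{K=2}^N\frac{\mathbb E\,\operatorname{off}(G^K)}{K-1}\le\frac1s\,\mathbb E\log\det\big(H_{11}G^N_{11}\big). \tag{2}
$$
*If $\mathbb E\|G^N_{11}\|_F^2<\infty$, then also*
$$
\sum_{K=2}^N\frac1{K-1}\,\frac{\mathbb E\|G^K-\Pi(G^K)\|_F^2}{\mathbb E\|\Pi(G^K)\|_F^2}\le\log\frac{\mathbb E\|G^N_{11}\|_F^2}{\mathbb E\|H_{11}^{-1}\|_F^2}. \tag{3}
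$$

The theorem applies to the damped Fisher matrix of any layer of any trained network, once its neurons or convolutional kernels are put in random order. It then describes random groups of $K$ mini-blocks. By Jensen's inequality, the right side of (2) is at most $\log(1+\operatorname{tr}F/(Ns\lambda))$.

That bound gives no decay when the damping is polynomially small. The main work in Theorem 1 is to replace it by $C\log\log N$. The Jacobian of a ReLU neuron jumps where its pre-activation vanishes, and we show that the other neurons cannot reproduce the high frequencies of this jump. The proofs are in Appendices A and B.

**Gaussian inputs:** Here we need no damping, normalization or exceptional subspace. In the next two theorems, $F$ is the population Fisher matrix and $v_b^\top r\equiv1$.

**Theorem 4.** *Let $a\sim\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$. Let $w_1,\dots,w_N$ be nonzero and exchangeable, for example fixed weights in random order. Suppose that the pre-activations $w_b^\top a$ have pairwise correlations at most $1-\delta$ in absolute value. Then, with constants depending only on $\delta$,*
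$$
F_K\succeq c(\log N)^{-5/2}\,\Pi(F_K)\qquad\text{for all }K\le N,
$$
*and the left side of (3), with $G^K=F_K^{-1}$, is at most $C\log\log N$.*

Write $\frac12+\frac1\pi\arcsin t=\sum_{k\ge0}\beta_kt^k$ and $\tau_k=\sum_{i>k}\beta_i$. Thus $\tau_0=\frac12$ and $\tau_1=\frac12-\frac1\pi$.

**Theorem 5.** *Let $a\sim\mathcal N(0,I_s)$, and let the $w_b$ be independent standard Gaussians. Let $s\to\infty$ with $K\le s^A$ for a fixed $A$. The following hold in probability.*

*(a) If $K/s^k\to\infty$ and $K/s^{k+1}\to0$ for an integer $k\ge0$, then*
$$
\big\|F^{-1}-\tau_k^{-1}F_{MB}^{-1}\big\|_F\big/\big\|F^{-1}\big\|_F\to0 .
$$

*(b) For every such sequence of widths $K\le s^A$,*
$$
\frac{\|\Pi(F^{-1})\|_F^2}{\|F^{-1}\|_F^2}\ge\frac{2\pi-4}{2\pi-3}-o(1),\qquad\text{where }\frac{2\pi-4}{2\pi-3}>0.69 .
$$

*(c) If $K/s\to\alpha\in(0,\infty)$, then $\operatorname{off}(F^{-1})$ is bounded away from zero.*

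In the regime of part (a), the MBF preconditioner approximates the inverse Fisher matrix in relative Frobenius norm, up to a change of learning rate. Part (c) shows that the averaging over widths in Theorem 1(a) cannot be removed. Indeed, these inputs have $\zeta\le Ce^{-cs}$, and the proof shows that $\lambda_{\min}(F)$ stays bounded below, so a vanishing damping has no effect.

## 4 Linear Convergence

Theorem 1(b) has a consequence for stochastic training. Fix the weights of a single-output layer, take $r\equiv1$, and let $J(x)\in\mathbb R^p$ stack the blocks (1). We consider the linearized model with labels $J(x)^\top\theta^*$. Undamped MBF with exact mini-blocks and batch size $m$ is
$$
\theta_{t+1}=\theta_t-\eta F_{MB}^{-1}\,\frac1m\sum_{i=1}^mJ(x_{t,i})J(x_{t,i})^\top(\theta_t-\theta^*),
$$
where the $x_{t,i}\sim\mu$ are independent.

**Proposition 6.** *Suppose that $F_{MB}$ is invertible, that $J(x)^\top F_{MB}^{-1}J(x)\le\Gamma p$ for all $x$, and that at most $\varepsilon p$ eigenvalues of $F_{MB}^{-1}F$ are below some $\tau\le1$. Let $\theta^*-\theta_0\sim\mathcal N(0,F_{MB}^{-1})$ and $\eta=(K+\Gamma p/m)^{-1}$. Then*
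$$
\frac1p\,\mathbb E\big\|F_{MB}^{1/2}(\theta_t-\theta^*)\big\|^2\le\varepsilon+(1-\eta\tau)^t .
$$
*For any algorithm that has observed at most $q$ labels, the same error is at least $1-q/p$.*

Under the assumptions of Theorem 1(b), applied with $\varepsilon/10$, the eigenvalue hypothesis holds with probability at least $0.9$ for $\tau=(\log N)^{-C\log(10/\varepsilon)}$. For batch sizes $m\le s$, MBF then reaches error $2\varepsilon$ from $O(\Gamma p\,\tau^{-1}\log(1/\varepsilon))$ examples. For fixed $\Gamma$ and fixed $\varepsilon<1/2$, no method can improve on this by more than a polylogarithmic factor. This includes the exact natural gradient method.

## 5 Conclusion and Future Research

For a random ReLU layer on separated inputs, the inverse Fisher matrix is nearly mini-block diagonal for most widths, even when the Fisher matrix is not. Each neuron retains a component that the others cannot predict, and exchangeability spreads the predictable part thinly over many neurons. A natural next step is to treat interior layers, where the back-propagated signal depends on the layer's own weights.

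## References

- Amari, S., Karakida, R. and Oizumi, M. (2019). Fisher information and natural gradient learning in random deep networks. *AISTATS*.
- Bahamou, A., Goldfarb, D. and Ren, Y. (2023). A mini-block Fisher method for deep neural networks. *AISTATS*. arXiv:2202.04124.
- Collobert, R. (2004). *Large Scale Machine Learning*. PhD thesis, Université Paris VI.
- Dong, Z., Zhang, Y., et al. (2025). Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.
- Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
- Karakida, R. and Osawa, K. (2020). Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*.
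- Le Roux, N., Manzagol, P.-A. and Bengio, Y. (2008). Topmoumoute online natural gradient algorithm. *NeurIPS* 20.
- Martens, J. and Grosse, R. (2015). Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.
- Ollivier, Y. (2015). Riemannian metrics for neural networks I: feedforward networks. *Information and Inference* 4.
- Pennington, J. and Worah, P. (2018). The spectrum of the Fisher information matrix of a single-hidden-layer neural network. *NeurIPS*.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Takeishi, Y., Iida, M. and Takeuchi, J. (2021). Approximate spectral decomposition of Fisher information matrix for simple ReLU networks. arXiv:2111.15256.
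- Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Zhang, Y. (2026). On the principles behind neural network optimizers. arXiv:2608.16760.
- Zhou, M., Ge, R. and Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*.

# Supplementary Materials

## A Proof of the Sum Rules

**Proof of Theorem 3.** Fix $K\ge2$ and write $G=G^K$. The block inversion formula gives
$$
G_{11}-G^{K-1}_{11}=\Delta:=G_{1K}G_{KK}^{-1}G_{K1}\succeq0 .
$$
With $R=G_{11}^{-1/2}G_{1K}G_{KK}^{-1/2}$, it follows that
$$
\log\det G_{11}-\log\det G_{11}^{K-1}=-\log\det(I-RR^\top)\ge\|R\|_F^2 .
$$
By exchangeability, $\mathbb E\|R\|_F^2=\frac s{K-1}\mathbb E\operatorname{off}(G)$. Summing over $K$, using $G^1_{11}=H_{11}^{-1}$, and taking expectations proves (2).

For (3), the same formula gives
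$$
\|G_{11}\|_F^2-\|G_{11}^{K-1}\|_F^2=\operatorname{tr}\big(\Delta(G_{11}+G_{11}^{K-1})\big)\ge\operatorname{tr}(\Delta G_{11}).
$$
Let $X$ be the matrix $G_{1K}$ written in eigenbases of $G_{11}$ and $G_{KK}$, whose eigenvalues are $d_i$ and $d'_j$. Then $\operatorname{tr}(\Delta G_{11})=\sum_{ij}X_{ij}^2d_i/d_j'$. Exchanging blocks $1$ and $K$ replaces each ratio by its reciprocal and preserves the expectation. Since $y+1/y\ge2$, this expectation is at least $\mathbb E\|G_{1K}\|_F^2$.

Put $\alpha_K=\mathbb E\|G_{11}^K\|_F^2$. The $K$-th term in (3) equals
$$
\frac{\mathbb E\|G_{1K}\|_F^2}{\alpha_K}\le1-\frac{\alpha_{K-1}}{\alpha_K}\le\log\frac{\alpha_K}{\alpha_{K-1}},
$$
and the sum telescopes. ∎

## B Proof of Theorem 1 and Associated Lemma

Let $L=\log N$, $v=v_1$ and $z(x)=w_1^\top\hat a(x)$. We work in the complex space $L^2(\mu)$, on which functions of $z$ act by multiplication. The map $U:u\mapsto U_v(\cdot)^\top u$ is an isometry from $\mathbb C^s$ into $L^2(\mu)$.

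Let $P$ be the orthogonal projection onto the span of the coordinates of $J_2,\dots,J_K$, where $K\le N$. It has rank at most $Ns$ and is independent of $(w_1,v)$. Define
$$
S=U^*\mathbf 1_{z>0}\,(I-P)\,\mathbf 1_{z>0}U,\qquad 0\preceq S\preceq I .
$$
This matrix measures the part of the first neuron's Jacobian that the other neurons cannot predict.

**Lemma 7.** *Under Assumptions 3.1 and 3.2, there are $c_*,C_*>0$, depending only on $\delta$, such that for $1\le q\le q_*:=c_*L/\log L$, the expected number of eigenvalues of $S$ below $L^{-C_*q}$ is at most $8se^{-q}$.*

**Proof.** Let $j=\lceil C_0q\rceil$, where $C_0=C_0(\delta)\ge2$ is chosen in Step 2. We choose $c_*$ afterwards, small enough that
$$
48j\le L,\qquad L^{24j}\le N^{\delta/4}. \tag{4}
$$
The range of $q$ is empty unless $L\ge1/c_*$. We may therefore assume that $L$ exceeds any given constant depending on $\delta$.

*Step 1: a subspace of good directions.* For $t\in\mathbb R$, let
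$$
A_t=U^*e^{itz}U,\qquad B_t=Pe^{itz}U .
$$
If $\hat a(x)^\top\hat a(x')\le1-\delta$, Assumption 3.2 gives
$$
\big|\mathbb E_{w_1}e^{it(z(x)-z(x'))}\big|\le e^{-2\delta^2t^2}.
$$
Also, $\mathbb E_{x,x'}(U_v(x)^\top U_v(x'))^2=s$. Expanding the Frobenius norm and using Assumption 3.1, we get
$$
\mathbb E\|A_t\|_F^2\le s\,\omega(t),\qquad\omega(t):=e^{-2\delta^2t^2}+N^{-1}.
$$

Next, $\mathbb E_{w_1}\|B_t\|_F^2=\operatorname{tr}(P\mathsf K_t)\le\sqrt{Ns}\,\|\mathsf K_t\|_F$, where $\mathsf K_t$ is the operator with kernel
$$
U_v(x)^\top U_v(x')\;\mathbb E_{w_1}e^{it(z(x)-z(x'))}.
$$
As above, $\mathbb E\|\mathsf K_t\|_F^2\le s(e^{-4\delta^2t^2}+\zeta)$. Hence, for $|t|\ge t_0:=\sqrt L/\delta$,
$$
\mathbb E\|B_t\|_F^2\le s\sqrt{N^{-3}+N^{-\delta}}\le2sN^{-\delta/2}.
$$

Let $\xi$ be an auxiliary standard Gaussian variable, and set
$$
\mathsf M=U^*e^{\delta z^2}U+\int\frac{A_t^*A_t}{\omega(t)}\frac{dt}{1+t^2}+N^{\delta/2}\,\mathbb E_\xi\big[B_{L\xi}^*B_{L\xi}\,\mathbf 1_{|L\xi|\ge t_0}\big].
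$$
Then $\mathbb E\operatorname{tr}\mathsf M\le(2+\pi+2)s\le8s$. The eigenvectors of $\mathsf M$ with eigenvalue at most $e^q$ thus span a subspace of expected codimension at most $8se^{-q}$. By the Courant–Fischer theorem, it suffices to prove that $u^*Su\ge L^{-44j}$ for every unit vector $u$ in this subspace.

Fix such a $u$. Let $\nu$ be the law of $z(x)$ under the probability measure $|Uu|^2d\mu$. Its Fourier transform is $\hat\nu(t)=u^*A_tu$. The three terms of $\mathsf M$ give
$$
\int e^{\delta z^2}d\nu\le e^q,\qquad
\int\frac{|\hat\nu(t)|^2}{\omega(t)}\frac{dt}{1+t^2}\le e^q,\qquad
\mathbb E_\xi\big[\|B_{L\xi}u\|^2\mathbf 1_{|L\xi|\ge t_0}\big]\le e^qN^{-\delta/2}. \tag{5}
$$

*Step 2: $\nu$ has mass next to the threshold.* We claim that
$$
\nu\big((0,1/L]\big)\ge L^{-8j}. \tag{6}
$$
Let $\varphi$ be the density of $\nu*\mathcal N(0,L^{-4})$, and let $R=1+\sqrt{(q+1)/\delta}$. By the first bound in (5), $\nu$ gives mass at least $1/2$ to $[1-R,R-1]$. So $\varphi$ has mass at least $1/4$ in $[-R,R]$, and $\varphi(y_*)\ge1/(8R)$ for some $|y_*|\le R$.

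By Fourier inversion, the Cauchy–Schwarz inequality and the second bound in (5),
$$
\begin{aligned}
\|\varphi^{(j)}\|_\infty^2&\le e^q\int t^{2j}(1+t^2)\,\omega(t)\,e^{-t^2/L^4}dt\\
&\le e^q(C_1j)^j\big(1+N^{-1}L^{4j+6}\big)\le2e^q(C_1j)^j .
\end{aligned}
$$
Here $C_1$ depends only on $\delta$, and the last step uses (4).

Interpolate $\varphi$ by a polynomial of degree $j-1$ at $j$ equally spaced nodes spanning $[\frac1{3L},\frac2{3L}]$. The interpolation error at $y_*$ is at most
$$
\frac{(R+1)^j}{j!}\|\varphi^{(j)}\|_\infty\le2e^{q/2}\Big(\frac{C_1e^2(R+1)^2}{j}\Big)^{j/2}.
$$
Since $(R+1)^2=O(q/\delta)$, we can choose $C_0$ so that this is at most $2e^{q/2-j}\le1/(16R)$.

The nodes are at least $1/(3jL)$ apart, and both $3j$ and $R+1$ are at most $L$. The absolute values of the Lagrange basis polynomials at $y_*$ therefore sum to at most $jL^{3(j-1)}\le L^{3j}$. Thus some node $y$ has
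$$
\varphi(y)\ge L^{-3j}/(16R)\ge L^{-5j}.
$$
Every point outside $(0,1/L]$ is at distance at least $1/(3L)$ from $y$, so
$$
\varphi(y)\le L^2\Big(\nu\big((0,1/L]\big)+e^{-L^2/18}\Big).
$$
By (4), $L^{-8j}\ge e^{-L}$. The exponential term is therefore negligible for large $L$, and (6) follows.

*Step 3: this mass produces high frequencies.* Let $\nu_+$ be the restriction of $\nu$ to $(0,\infty)$. Then $\hat\nu_+(t)=\langle\mathbf 1_{z>0}Uu,\,e^{itz}Uu\rangle$. Splitting this inner product with $I=(I-P)+P$ gives
$$
|\hat\nu_+(t)|\le\sqrt{u^*Su}+\|B_tu\|. \tag{7}
$$

We use a test function that is positive on $(0,\infty)$ and has almost no low frequencies. Let $k=24j$ and $y=Lz+2\sqrt k+1$, and set
$$
\psi(z)=\mathrm{He}_k(y)\,e^{-y^2/2}=\mathbb E_\xi\big[(-i\xi)^ke^{i\xi y}\big],
$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. Its zeros lie in $[-2\sqrt k,2\sqrt k]$, so $\mathrm{He}_k(y)\ge1$ for $z\ge0$. For $0<z\le1/L$ we have $y\le4\sqrt k$, and hence $\psi(z)\ge e^{-8k}$. By (6), for large $L$,
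$$
L^{-9j}\le e^{-8k}L^{-8j}\le\int\psi\,d\nu_+\le\mathbb E_\xi\big[|\xi|^k\,|\hat\nu_+(L\xi)|\big].
$$

The event $|L\xi|<t_0$ contributes at most $(\delta^2L)^{-12j}\le L^{-11j}$ to the last expectation. On its complement, use (7), the third bound in (5), and $(\mathbb E\xi^{2k})^{1/2}\le(2k)^{k/2}\le L^{12j}$. This gives
$$
L^{-9j}\le L^{-11j}+L^{12j}\big(\sqrt{u^*Su}+e^{q/2}N^{-\delta/4}\big).
$$
By (4), $e^{q/2}N^{-\delta/4}\le L^{-23j}$. Therefore $L^{12j}\sqrt{u^*Su}\ge L^{-10j}$, which is the required bound. ∎

**Proof of Theorem 1(a).** Apply (2) to $H=F_N+\lambda I$, and take $K=N$ in the definition of $S$. The Schur complement $(G_{11}^N)^{-1}$ satisfies
$$
u^\top(G^N_{11})^{-1}u=\min_{\theta:\ \theta_1=u}\theta^\top H\theta\ge u^\top\big(\Sigma_v^{1/2}S\,\Sigma_v^{1/2}+\lambda I\big)u . \tag{8}
$$
Also $H_{11}\preceq\Sigma_v+\lambda I$. With $\Lambda=\lambda\Sigma_v^{-1}$, we obtain
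$$
\det(H_{11}G^N_{11})\le\frac{\det(I+\Lambda)}{\det(S+\Lambda)}=\det\big(I+(I-S)^{1/2}(S+\Lambda)^{-1}(I-S)^{1/2}\big).
$$
The right side decreases with $\Lambda$, so we may replace $\Lambda$ by $(\lambda/\|\Sigma_v\|)I$.

Let $Y$ be a uniformly chosen eigenvalue of $S$, and let $X=\log(1+\|\Sigma_v\|/\lambda)$. The right side of (2) is then at most $\mathbb E\min\{\log(1/Y),X\}$. Since $\log(1+y)\le\sqrt y$,
$$
X\le\log(1+\bar\sigma/\lambda)+\sqrt{\|\Sigma_v\|/\bar\sigma},
\qquad\text{so}\qquad
(\mathbb EX^2)^{1/2}\le1+\log(1+\bar\sigma/\lambda).
$$
Take $c=c_*/2$. The hypothesis on $\lambda$ then bounds the last expression by $1+e^{q_*/2}$. If $q_*<1$, this already proves the claim. Otherwise, integrating the tail bound of Lemma 7 gives
$$
\begin{aligned}
\mathbb E\min\{\log(1/Y),X\}&\le\mathbb E\min\{\log(1/Y),\,C_*q_*\log L\}+\mathbb E\big[X\,\mathbf 1\{Y<L^{-C_*q_*}\}\big]\\
&\le9C_*\log L+\big(8e^{-q_*}\,\mathbb EX^2\big)^{1/2}\le C\log L .\qquad∎
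\end{aligned}
$$

**Proof of Theorem 1(b).** Let $D=\operatorname{Diag}_b(\Sigma_{v_b})\succeq F_{MB}$ and $\mathcal F=D^{-1/2}FD^{-1/2}$. As in (8), the first diagonal block of $(\mathcal F+\tau I)^{-1}$ is at most $(S+\tau I)^{-1}$.

Take $q=\log(36/\varepsilon)$, which lies in $[1,q_*]$ if $C\ge36$, and take $\tau=e^{-q}L^{-C_*q}$. By exchangeability and Lemma 7, the expected number of eigenvalues of $\mathcal F$ below $\tau$ is at most
$$
2\tau\,\mathbb E\operatorname{tr}(\mathcal F+\tau I)^{-1}\le2p\,\mathbb E\frac{\tau}{Y+\tau}\le2p\,(8e^{-q}+e^{-q})=\frac{\varepsilon p}2 .
$$
Thus $\theta^\top F\theta\ge\tau\,\theta^\top F_{MB}\theta$ on a subspace of expected codimension at most $\varepsilon p/2$. Moreover, $\tau\ge L^{-C\log(1/\varepsilon)}$.

For the upper bound, note that $\ker F_{MB}\subset\ker F$. Hence $F=F_{MB}^{1/2}MF_{MB}^{1/2}$ for some $M\succeq0$ with $\operatorname{tr}M\le p$. At most $\varepsilon p/2$ eigenvalues of $M$ exceed $2/\varepsilon$. We restrict $F_{MB}^{1/2}\theta$ to be orthogonal to their eigenvectors, and intersect the two subspaces. ∎

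**Proof of Proposition 2.** Regard $J_b$ as an operator from $\mathbb R^s$ to $L^2(\mu)$. Let $P_b=J_b(J_b^*J_b+\lambda I)^{-1}J_b^*$ and $\bar P=\mathbb EP_b$. Since $r$ is scalar, the isometry $U$ is the same for all neurons up to sign. By independence,
$$
\mathbb E\operatorname{off}(F+\lambda I)=\frac{K-1}s\,\mathbb E\operatorname{tr}(P_1P_2)=\frac{K-1}s\|\bar P\|_F^2\ge(K-1)\Big(\frac1s\operatorname{tr}U^*\bar PU\Big)^2 .
$$
Let $T=U^*\mathbf 1_{z>0}U$. Then $\mathbb ET=I/2$, so $\mathbb E\operatorname{tr}T^2\ge s/4$. The event $|v|\ge1$ is independent of $T$ and has probability above $0.3$. On this event, $T+\lambda\Sigma_v^{-1}\preceq2I$, and therefore
$$
U^*P_1U=T(T+\lambda\Sigma_v^{-1})^{-1}T\succeq T^2/2 .
$$
Hence $s^{-1}\operatorname{tr}U^*\bar PU\ge0.3/8$, whose square exceeds $10^{-3}$. ∎

## C Proofs for Gaussian Inputs

Write $a=\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I_s)$. Let $\omega_b$ be the unit vector along $\Sigma^{1/2}w_b$. By symmetry, $F_{bb}=\Sigma/2$. The matrix $M=F_{MB}^{-1/2}FF_{MB}^{-1/2}$ is the Gram matrix of the maps
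$$
u\mapsto\sqrt2\,\mathbf 1\{\omega_b^\top\xi>0\}\,u^\top\xi .
$$

Let $\gamma_j$ be the coefficients of $\sqrt2\max(t,0)$ in the orthonormal Hermite basis. Its derivative has coefficients $\sqrt{k+1}\,\gamma_{k+1}$, and Sheppard's arcsine formula gives $(k+1)\gamma_{k+1}^2=\beta_k$.

Identify the Hermite component of degree $k+1$ isometrically with symmetric tensors. Splitting $u$ along $\omega_b$ and its orthogonal complement shows that this component of the function above is
$$
(k+1)\gamma_{k+1}\operatorname{sym}\big(\omega_b^{\otimes k}\otimes E_bu\big),\qquad E_b=I-\tfrac k{k+1}\omega_b\omega_b^\top .
$$
Consequently $M=M^{(-1)}+\sum_{k\ge0}M^{(k)}$, where $M^{(k)}\succeq0$ has rank at most $s^{k+1}$. For $k\ge0$ and $\rho=\omega_b^\top\omega_{b'}$,
$$
M^{(k)}_{bb'}=\beta_k\,E_b\big(\rho^kI+k\rho^{k-1}\omega_{b'}\omega_b^\top\big)E_{b'},\qquad M^{(k)}_{bb}=\beta_kE_b . \tag{9}
$$
Let $\rho_*=\max_{b\ne b'}|\omega_b^\top\omega_{b'}|$. For $k\ge1$, the block Gershgorin bound gives
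$$
M\succeq M^{(k)}\succeq\beta_k\Big(\frac1{k+1}-K(k+1)\rho_*^{k-1}\Big)I . \tag{10}
$$

**Proof of Theorem 4.** Choose an odd $k\le C\log N$ with $N(k+1)^2(1-\delta)^{k-1}\le1/2$. For odd $k$ we have $\beta_k\ge ck^{-3/2}$. Thus (10) gives $M\succeq\tau I$ with $\tau=c(\log N)^{-5/2}$. It follows that $G_{11}^N\preceq\tau^{-1}F_{11}^{-1}$, so the right side of (3) is at most $2\log(1/\tau)$. ∎

**Proof of Theorem 5.** Now $M=2F$. With probability tending to one, $\rho_*\le s^{-1/4}$. Applying (10) with a fixed odd degree above $4A+1$ gives $\|M^{-1}\|=O(1)$. Also $\|M^{-1}\|_F^2\ge p$, because $M$ has unit diagonal.

Passing to a subsequence, choose an integer $k\ge0$ with $K/s^{k-1}\to\infty$ and $K/s^{k+1}\to0$. Put $H=\tau_kI+M^{(k)}$. We compare $M$ with $H$.

- The matrices $M^{(i)}$ with $i<k$ have total rank $O(s^k)=o(p)$.
- For each fixed $i>k$, formula (9) and $\mathbb E\rho^{2l}\le C_ls^{-l}$ give $\mathbb E\|M^{(i)}-\beta_iI\|_F^2\le C_i\,p\,(s^{-1}+Ks^{-i})=o(p)$.
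- The terms $M^{(i)}-\beta_iI$ with $i>k'$ have total nuclear norm at most $2\tau_{k'}p$, and $\tau_{k'}\to0$ as $k'\to\infty$.

Hence $M-H$ is the sum of a matrix of rank $o(p)$ and a matrix of nuclear norm $o(p)$. The same is true of $M^{-1}-H^{-1}=M^{-1}(H-M)H^{-1}$. This difference also has bounded operator norm, so its nuclear norm is $o(p)$, and
$$
\|M^{-1}-H^{-1}\|_F^2=o(p). \tag{11}
$$

(a) In this case $M^{(k)}$ also has rank $o(p)$, so (11) holds with $H=\tau_kI$.

(b) Let $Y\in(0,1]$ be a uniformly chosen eigenvalue of $\tau_kH^{-1}$. In this paragraph, expectations are over this choice only. Put $g=\mathbb EY$ and $\kappa=\beta_k/\tau_k$. If $\kappa=0$, then $H$ is scalar and the claim follows from (11). Otherwise, $\operatorname{tr}M^{(k)}\le\beta_kp$ gives $\mathbb E[(1-Y)/Y]\le\kappa$. By the Cauchy–Schwarz inequality,
$$
(1-g)^2\le\mathbb E[Y(1-Y)]\;\mathbb E[(1-Y)/Y]\le\kappa\,(g-\mathbb EY^2).
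$$
Therefore
$$
\mathbb EY^2\le g-(1-g)^2/\kappa\le(1+\kappa/4)\,g^2 .
$$
Since $\|\Pi(H^{-1})\|_F^2\ge(\operatorname{tr}H^{-1})^2/p$, the mini-blocks hold at least the fraction $(1+\kappa/4)^{-1}$ of $\|H^{-1}\|_F^2$.

It remains to maximize $\kappa$ over $k$. We have $\beta_0/\tau_0=1$ and $\beta_1/\tau_1=2/(\pi-2)$, while $\beta_k=0$ for even $k\ge2$. For odd $k\ge3$,
$$
\frac{\beta_{k+2}}{\beta_k}=\frac{k^2}{(k+1)(k+2)}\ge\frac9{20},
$$
so $\beta_k/\tau_k\le11/9$. The maximum is thus $2/(\pi-2)$, and (11) proves the claim.

(c) Here $k=1$. Let $W$ have rows $\omega_b^\top$. Since $K/s$ is bounded, the standard norm bound for Gaussian matrices gives $\|W\|=O(1)$. The tensor representation above gives $\|M^{(1)}\|\le2\beta_1\|W\|^2$, so $\|H\|=O(1)$.

By (9), every off-diagonal block of $H$ has operator norm at least $\beta_1-o(1)$. Hence $\|H-\Pi(H)\|_F^2\ge c_\alpha p$. Put $D=\Pi(H^{-1})\succeq\|H\|^{-1}I$. As $D^{-1}$ is block diagonal,
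$$
\|H-\Pi(H)\|_F\le\|H-D^{-1}\|_F=\|H(D-H^{-1})D^{-1}\|_F\le\|H\|^2\,\|H^{-1}-D\|_F .
$$
By (11), $\|M^{-1}-\Pi(M^{-1})\|_F^2\ge c'_\alpha p$. The diagonal blocks of $M^{-1}$ are bounded, so $\operatorname{off}(M^{-1})$ is bounded below. ∎

## D Proof of Linear Convergence

**Proof of Proposition 6.** Let $\phi=F_{MB}^{-1/2}J(x)$ and $M=\mathbb E\phi\phi^\top$. Let $\hat M$ be the mini-batch average of $\phi\phi^\top$. The Cauchy–Schwarz inequality over the $K$ blocks gives $M\preceq KI$. Thus $\mathbb E\hat M^2\preceq(K+\Gamma p/m)M$, and
$$
\mathbb E(I-\eta\hat M)^2\preceq I-\eta M .
$$
The second-moment matrix $C_t$ of $F_{MB}^{1/2}(\theta_t-\theta^*)$ satisfies $C_0=I$ and
$$
C_{t+1}=\mathbb E\big[(I-\eta\hat M)\,C_t\,(I-\eta\hat M)\big].
$$
By induction, $C_t\preceq I$. The eigenspaces of $M$ with eigenvalue below $\tau$ therefore carry at most $\varepsilon p$ of $\operatorname{tr}C_t$, and
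$$
\operatorname{tr}C_{t+1}\le\operatorname{tr}C_t-\eta\operatorname{tr}(MC_t)\le\operatorname{tr}C_t-\eta\tau\,(\operatorname{tr}C_t-\varepsilon p).
$$
Iterating gives the upper bound.

Each label is one linear measurement of the standard Gaussian vector $F_{MB}^{1/2}(\theta^*-\theta_0)$. After $q$ measurements, even adaptively chosen ones, the posterior covariance is a projection of rank at least $p-q$. This gives the lower bound. ∎

## E Limitations

Theorem 1 concerns the incoming weights of one layer of the form (1). It does not cover interior layers of a deep network, the dependence between neurons that training creates, or kernel-wise convolutional blocks. In those settings we prove only Theorem 3, for random groups of mini-blocks.

The constants in Lemma 7 are very large, so Theorem 1 is an asymptotic statement. Widths comparable to the fan-in are common in practice, and Theorem 5(c) shows that they can be exceptional for part (a).

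Theorem 1 also allows a small fraction of large eigenvalues of $F_{MB}^{-1}F$, and these limit the step size for large batches. Proposition 6 is an average-case result for the linearized layer with exact mini-blocks. It does not cover the rank-one moving averages used in the implementation of MBF.
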